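# Optimal Estimation of Density Derivatives for Size-Biased Data with an Unknown Bias Function

Claude

*Autonomous unpublished manuscript*

Wang, Geng, and Jin studied optimal rates for density derivatives from size-biased data when the bias function is known. In practice it is often unknown and is learned by exposing each unit to the selection mechanism $T\ge2$ times. We determine the minimax $L^p$ rate, $1\le p<\infty$, for a derivative of order $d$ in this model. The density on $[0,1]^D$ lies in a ball of $B^{s+d}_{r,q}$ with $s>D/r$, the bias function is Hölder of order $\beta\le1$, and both are bounded below. The bounds match up to constants, except at two critical values of $r$, where they differ by $(\ln n)^{1/p}$. For $r\ge p$, the known-bias rate is attainable if and only if $T\beta/D\ge(s+d)/(2(s+d)+D)$. Below this threshold, the exponent follows different formulas for even and odd $T$.

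## 1. Introduction

Suppose that a unit of size $y\in\Omega=[0,1]^D$ is detected with probability $g(y)$. If the population has density $f$, the detected sizes have density
$$f_Y(y)=\frac{g(y)f(y)}{\int gf}.\tag{1}$$
We want to estimate $f^{(d)}$, a fixed partial derivative of order $d\ge0$.

When $g$ is unknown, (1) does not identify $f$, and further experiments are needed. A standard one is to repeat the detection independently. We therefore observe i.i.d. pairs $(Y_i,Z_i)$, $i\le n$, with density
$$\frac{f(y)\pi_z(g(y))}{\mu},\qquad \pi_z(u)=c_zu^z(1-u)^{T-z},\quad z=1,\dots,T.\tag{2}$$
Here $Z_i$ counts the detections in $T\ge2$ trials, the $c_z>0$ are known, and $\mu$ is the normalizing constant. For $c_z=\binom{T-1}{z-1}$, we have a sample from (1) in which every unit is retested $T-1$ times. For $c_z=\binom Tz$, we have a capture–recapture study with $T$ lists.

For known $g$, the theory is well developed. In 1991, Jones [1] analyzed a kernel estimator, and in 2004, Efromovich [2] found sharp $L^2$ asymptotics. In 2014, Wang, Geng, and Jin [3] carried the Besov theory of Donoho et al. [4] over to derivatives in (1). They remarked that $g$ generally has to be determined by further experiments, but their estimators use it exactly.

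For unknown $g$, Huggins [5] fitted parametric detection probabilities in 1989. In 2000, Lloyd and Jones [6] estimated both $f$ and $g$ by kernel methods from two overlapping samples. In 2024, Das, Kennedy, and Jewell [7] gave doubly robust estimators of the population size. We know of no minimax rate for $f$ or its derivatives in (2).

To state our result, put
$$T_0=2\lfloor T/2\rfloor,\qquad \gamma=\frac{T_0\beta}{D},\qquad b=\frac{\gamma}{2\gamma+1},\qquad N=n^{1+T/T_0},\qquad s'=s-\frac Dr+\frac Dp,$$
$$\psi(N,b)=\max\Big\{N^{-\frac{bs}{s+d+bD}},\ \Big(\frac{\ln n}{N}\Big)^{\frac{bs'}{s-D/r+d+bD}}\Big\}.$$
Over the classes (4) below, and outside two critical values of $r$, the minimax risk is of order
$$\rho_n=\max\{\psi(n,1/2),\ \psi(N,b)\}.\tag{3}$$
The first term is the classical rate, which for $D=1$ is that of [3]. The second is the price of not knowing $g$. Note that $N=n^2$ for even $T$, whereas $N=n^{2+1/(T-1)}$ for odd $T$.

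For $T=2$, $d=0$, and $r=\infty$, the exponent in (3) also occurs for variance functions (Shen et al. [8]) and heterogeneous treatment effects (Kennedy et al. [9]). These are the closest results in method. The use of very close pairs and of mixtures over a rough nuisance function comes from them and from Robins et al. [10]. Moment matching is also a standard device [11]. The new ingredients are a polynomial estimating equation that eliminates $g$ to order $T$, and a multiscale prior showing that its loss at odd $T$ is unavoidable.

Section 2 collects preliminaries. Section 3 constructs a fixed-scale estimator. Section 4 proves the lower bound and optimality for $r\ge p$. Section 5 treats $r<p$ with a nonlinear estimator.

## 2. Besov Spaces and Auxiliary Inequalities

Fix $1\le p<\infty$, $1\le r,q\le\infty$, $s>D/r$, and $0<\beta\le1$. The space $B^{s+d}_{r,q}(\Omega)$ consists of restrictions from $\mathbb R^D$. For $0<f_{\min}<1$, $0<g_1<g_2\le1$, $H>0$, and $L>\|1\|_{B^{s+d}_{r,q}(\Omega)}$, define
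$$\begin{aligned}\mathcal F&=\Big\{f:\ \textstyle\int_\Omega f=1,\ f\ge f_{\min},\ \|f\|_{B^{s+d}_{r,q}(\Omega)}\le L\Big\},\\ \mathcal G&=\{g:\ g_1\le g\le g_2,\ |g(x)-g(y)|\le H|x-y|^\beta\}.\end{aligned}\tag{4}$$
On these classes $f$ is uniformly bounded, and $\mu$ is bounded above and away from zero.

*Note 1.* We write $|x|$ for the maximum norm. The symbols $\lesssim$ and $\sim$ hide constants depending only on the fixed parameters, which the estimators may use. Constants $C,c>0$ may change from line to line, and $n$ is sufficiently large.

Fix an integer $t>s+d$. For a dyadic cube $Q\subset\Omega$, put
$$E_Q=\inf_{\deg P<t}\ \sup_Q|\nabla^d(f-P)|.$$
Clearly $E_{Q'}\le E_Q$ when $Q'\subset Q$.

**Lemma 1.** *Let $f\in\mathcal F$, and let $Q$ range over the dyadic cubes of side $h=2^{-j}$. Then $\|(E_Q)_Q\|_{\ell^r}\lesssim h^{s-D/r}$. For each $Q$, some $P$ of degree less than $t$ satisfies*
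$$\sup_Q\big(h^{-d}|f-P|+|\nabla^d(f-P)|\big)\lesssim E_Q.$$

*Proof.* Extend $f$ to $\mathbb R^D$ and write $f=\sum_{i\ge0}f_i$, where $f_i$ is level $i$ of an expansion in compactly supported $t$-regular wavelets. Taylor's formula for $\sum_{i\le j}f_i$ gives
$$E_Q\lesssim\sum_{i>j}\sup_Q|\nabla^df_i|+h^{t-d}\sum_{i\le j}\sup_Q|\nabla^tf_i|.$$
By the wavelet characterization of Besov spaces [12], the $\ell^r$ norm of the right side is at most a constant times
$$\sum_{i>j}2^{-i(s-D/r)}+h^{t-d}\sum_{i\le j}2^{(j-i)D/r}2^{i(t-s-d+D/r)}\lesssim h^{s-D/r}.$$
For the second claim, take a minimizer $P$ and add to it a Taylor polynomial of $f-P$ of degree $d-1$. □

**Lemma 2** (Rosenthal and Fuk–Nagaev inequalities, see [13, 14]). *Let $X_i$ be independent and centered, $S=\sum X_i$, and $V_a=\sum E|X_i|^a$. For $a\ge2$ and $x>0$,*
$$E|S|^a\le C_a(V_a+V_2^{a/2}),\qquad P(|S|\ge x)\le C_aV_ax^{-a}+2e^{-x^2/(C_aV_2)}.$$

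The same scales govern the upper and lower bounds. For $h\le1\le\ell$, set
$$\epsilon_1=\Big(\frac{\ell}{nh^D}\Big)^{1/2},\quad \epsilon_2=\Big(\frac{\ell}{Nh^D}\Big)^{b},\quad \epsilon(h,\ell)=\max\{\epsilon_1,\epsilon_2\},\quad \Delta_M=n^{-T\beta/D}M^{-\gamma}.$$
Let $M=M(h,\ell)\ge1$ be the largest power of $2^D$ not exceeding $(\epsilon/\epsilon_1)^2$. Since $\epsilon_2^{2\gamma+1}=n^{-T\beta/D}\epsilon_1^{2\gamma}$, we have
$$\frac{M\ell}{nh^D}\sim\epsilon^2,\qquad \Delta_M\lesssim\epsilon,\qquad \Delta_M\sim\epsilon\ \text{ if }\epsilon_2\ge\epsilon_1.\tag{5}$$
Define $h_0$ and $h_1$ by
$$h_0^{s+d}=\epsilon(h_0,1),\qquad h_1^{s+d-D/r}=\epsilon(h_1,\ln n).\tag{6}$$
Solving (6) shows that both are at most $n^{-c}$ and that $\rho_n=\max\{h_0^s,h_1^{s'}\}$. If $r\ge p$, then $\rho_n=h_0^s$.

## 3. Fixed-Scale Estimator

Draw a Poisson variable $n'$ with mean $n/2$. If $n'>n$, output zero; this adds $O(e^{-cn})$ to the risk. Otherwise use the first $n'$ observations. We may thus analyze a Poisson process with intensity $nF(y)\pi_z(g(y))$, where $F=f/(2\mu)$.

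Define
$$\Phi(u,v,w)=\begin{cases}(u-v)^Tw,&T\text{ even},\\ (u-v)^{T-1}(w-u)w,&T\text{ odd},\end{cases}$$
$$\Phi_2(u,w)=\Phi(u,0,w)+\Phi(0,u,w),\qquad \Phi_3(u,v,w)=\Phi(u,0,w)+\Phi(0,v,w)-\Phi(u,v,w).$$
Thus $\Phi_2=2u^Tw$ for even $T$, and $\Phi_2=u^{T-1}w(2w-u)$ for odd $T$.

In every monomial of $\Phi_l$, $l=2,3$, each of the $l$ variables has degree between $1$ and $T$. The polynomials $\pi_1,\dots,\pi_T$ form a basis of $\operatorname{span}\{u,\dots,u^T\}$. Hence there are functions $\hat\Phi_l$ on $\{1,\dots,T\}^l$ with
$$\sum_z\hat\Phi_l(z)\prod_{i=1}^l\pi_{z_i}(u_i)=\Phi_l(u_1,\dots,u_l).$$

Divide $\Omega$ into congruent dyadic *bins* $R$ of volume $|R|\sim1/n$, and divide each bin into $M$ congruent cubic *cells*. Let $\bar P(y)$ be the average of a function $P$ over the cell containing $y$. With sums over distinct observations in $R$, put
$$\hat A_R(P)=\frac1{(n|R|)^2}\sum_{i,k}\bar P(Y_i)\hat\Phi_2(Z_i,Z_k),$$
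$$\hat B_R=\frac M{(n|R|)^3}\sum_{i,j,k}I\{Y_i,Y_j\text{ share a cell}\}\,\hat\Phi_3(Z_i,Z_j,Z_k).$$

**Lemma 3.** *For bounded $P$ and each fixed $a\ge1$,*
$$|E\hat A_R(F)-E\hat B_R|\lesssim\Delta_M,\qquad E\hat A_R(1)\gtrsim1,$$
$$E|\hat A_R(P)|^a\lesssim\sup_R|P|^a,\qquad E|\hat B_R|^a\lesssim M^{a-1}.$$

*Proof.* Let $x,x''$ be independent and uniform in $R$, and let $x'$ be uniform in the cell of $x$. The factorial moment formula for Poisson processes gives
$$E\hat A_R(P)=E\big[F(x)P(x')F(x'')\Phi_2(g(x),g(x''))\big],$$
$$E\hat B_R=E\big[F(x)F(x')F(x'')\Phi_3(g(x),g(x'),g(x''))\big].$$
The pair $(x,x')$ is exchangeable, so
$$E\hat A_R(F)-E\hat B_R=E\big[F(x)F(x')F(x'')\Phi(g(x),g(x'),g(x''))\big].$$
Now $|g(x)-g(x')|\lesssim(nM)^{-\beta/D}$ and $|g(x)-g(x'')|\lesssim n^{-\beta/D}$. This proves the first claim. It also shows that $\Phi_2(g(x),g(x''))\gtrsim1$, which proves the second.

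The number $\nu$ of observations in $R$ is Poisson with bounded mean. We have $|\hat A_R(P)|\lesssim\nu^2\sup_R|P|$ and $|\hat B_R|\lesssim M\nu^3$. Given $\nu$, the probability that two observations share a cell is $O(\nu^2/M)$, and otherwise $\hat B_R=0$. The moment bounds follow. □

Let $Q$ be a dyadic cube of side $h$ and center $x_Q$, made up of $m\sim nh^D$ bins with centers $x_R$. Let $\varphi=(\varphi_a)$ list the monomials in $(x-x_Q)/h$ of degree less than $t$. Using $M=M(h,\ell)$, set
$$\hat G_{aa'}=\frac1m\sum_{R\subset Q}\varphi_a(x_R)\hat A_R(\varphi_{a'}),\qquad \hat v=\frac1m\sum_{R\subset Q}\varphi(x_R)\hat B_R.$$
Define $\hat P_Q=\varphi^\top\hat G^{-1}\hat v$ if $\hat G$ is invertible with $\|\hat G^{-1}\|\le C_0$, and $\hat P_Q=0$ otherwise. Here $C_0$ is a large constant.

**Lemma 4.** *Fix $A_0,c>0$. If $1\le\ell\lesssim\ln n$ and $\epsilon=\epsilon(h,\ell)\le n^{-c}$, then*
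$$\sup_Q\big(h^{-d}|\hat P_Q-F|+|\hat P_Q^{(d)}-F^{(d)}|\big)\le C(E_Q+h^{-d}\epsilon)+\zeta_Q,$$
*where $\zeta_Q\ge0$ and $(E\zeta_Q^p)^{1/p}\lesssim h^{-d}\epsilon\,e^{-A_0\ell}$.*

*Proof.* By (5), $1/m\le M/m\lesssim n^{-2c}$. Lemma 3 gives
$$E\hat G=\frac1m\sum_RE\hat A_R(1)\,\varphi(x_R)\varphi(x_R)^\top+O(m^{-1/D}).$$
Hence $\|(E\hat G)^{-1}\|\le C_0/2$ for a suitable $C_0$. Different bins are independent. By Rosenthal's inequality, the event $\mathcal E$ that the condition on $\hat G$ fails has probability smaller than any power of $1/n$.

Take $P$ from Lemma 1, divided by $2\mu$. It is uniformly bounded on $Q$. Outside $\mathcal E$,
$$\hat P_Q-P=\varphi^\top\hat G^{-1}V,\qquad V=\frac1m\sum_R\varphi(x_R)\big(\hat B_R-\hat A_R(P)\big).$$
Lemma 3 and (5) give $|EV|\lesssim\epsilon+h^dE_Q$. For $\xi=V-EV$ and $C_1\ge1$, Lemmas 2 and 3 give
$$E|\xi|^{2p}\lesssim(M/m)^p\lesssim\epsilon^{2p},\qquad P(|\xi|>C_1\epsilon)\lesssim(M/m)^{a/2-1}+e^{-c_aC_1^2\ell}.$$
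Choose $a$ and then $C_1$ so that the last bound is $O(e^{-2pA_0\ell})$. Put
$$\zeta_Q=Ch^{-d}\big(|\xi|I\{|\xi|>C_1\epsilon\}+I_{\mathcal E}\big).$$
Its moment bound follows from the Cauchy–Schwarz inequality and $\epsilon\ge n^{-1/2}$. □

Choose $j_0$ with $2^{-j_0}\sim h_0$, and use the cubes of side $2^{-j_0}$ with $\ell=1$. Let $\hat I$ be $\sum_Q\int_Q\hat P_Q$, projected onto a fixed compact subinterval of $(0,\infty)$ containing all possible values of $\int F$. Define
$$\hat f^{(d)}_{\rm fix}=\hat I^{-1}\sum_Q\hat P_Q^{(d)}I_Q.$$

**Theorem 5.** *If $r\ge p$, then $\sup_{\mathcal F\times\mathcal G}E\|\hat f^{(d)}_{\rm fix}-f^{(d)}\|_p\lesssim\rho_n$.*

*Proof.* Lemma 1 and Hölder's inequality give $(\sum_Q|Q|E_Q^a)^{1/a}\lesssim h_0^s$ for $1\le a\le r$. Taking $a=1$ and using Lemma 4, we get, for every $r\ge1$,
$$E\Big|\hat I-\int F\Big|\lesssim h_0^{s+d}.\tag{7}$$
Taking $a=p$ gives $E\|\sum_Q\hat P_Q^{(d)}I_Q-F^{(d)}\|_p\lesssim h_0^s$. Since $f=F/\int F$, the theorem follows. □

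## 4. Lower Bound and Optimality

We hide a change of $f$ of size $\Delta_M$ by changing the law of a random $g$. The two changes will cancel except on a fraction $O(1/M)$ of local configurations.

**Lemma 6** (Varshamov–Gilbert and Fano, see [15, Chapter 2]). *(i) For $K\ge8$, the set $\{0,1\}^K$ contains the zero vector and at least $2^{K/8}$ further vectors, all at mutual Hamming distance at least $K/8$.*

*(ii) If $K\ge2$ and $\mathrm{KL}(P_k,P_0)\le\frac1{10}\ln K$ for $k=1,\dots,K$, then every test among $P_0,\dots,P_K$ has maximal error probability at least an absolute positive constant.*

**Lemma 7.** *For every integer $m_0\ge T$ there is $\theta_0>0$ with the following property. For $1\le a\le T$ and $|\theta|\le\theta_0$, there are laws $\nu^a_\theta$ on $[-1,1]^a$, continuous in $\theta$, such that, uniformly in $\theta$ and $|y|\le1$,*
$$\ln\int e^{y\cdot\zeta}d\nu^a_\theta(\zeta)=\Psi_a(y)+\theta y_1\cdots y_a+O(|y|^{m_0+1}),\tag{8}$$
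*where $\Psi_a$ does not depend on $\theta$.*

*Proof.* Let $e^{\Psi_a}$ be the moment generating function of the uniform law on $[-1,1]^a$. The Taylor coefficients of $\exp(\Psi_a(y)+\theta y_1\cdots y_a)$ prescribe moments up to order $m_0$. The Gram matrix of the monomials is invertible, so a unique polynomial of degree at most $m_0$, taken as a signed density relative to the uniform law, has these moments. It has total mass one, is continuous in $\theta$, and equals $1$ at $\theta=0$. It is therefore positive for small $\theta$, and Taylor's formula gives (8). □

Until Theorem 11 we work in coordinates magnified by $n^{1/D}$. Write $M=2^{JD}$, so that $M^\gamma=2^{T_0J\beta}$, and put
$$j_*=\lceil3J/5\rceil,\qquad j^-=\lfloor3(J-j)/2\rfloor\le j_*\quad(j_*\le j\le J).$$

A *configuration* consists of points $x_1,\dots,x_l\in\mathbb R^D$ and integers $z_i\in\{1,\dots,T\}$. For a function $\phi$, write $\langle\phi\rangle=\sum_iz_i\phi(x_i)$. The configuration is *regular* if

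- **(R1)** all mutual distances exceed $50\cdot2^{-J}$;
- **(R2)** whenever $j_*\le j\le J$, $i\ne i'$, and $|x_i-x_{i'}|\le50\cdot2^{-j}$, no third point is within $50\cdot2^{-j^-}$ of $x_i$.

Since $j+j^-\ge J+(J-j)/2-1$, the irregular $l$-tuples in a fixed cube have Lebesgue measure at most
$$C^l\Big(2^{-JD}+\sum_j2^{-(j+j^-)D}\Big)\lesssim C^l/M.\tag{9}$$

For $k\in\mathbb Z^D$, a *bump at $(j,k)$* is a function supported in $\{|2^jx-k|\le C\}$, bounded by $C$, and with Lipschitz constant at most $C2^j$. We use the bumps
$$\Lambda_{jk}(x)=\prod_{e=1}^D(1-|2^jx_e-k_e|)_+,$$
$$\chi_{jk}(x)=\min\{1,(2-|2^jx-k|)_+\},\qquad \Theta_{jk}(x)=\min\{1,(21-|2^jx-k|)_+\}.$$
They satisfy $\sum_k\Lambda_{jk}=1$ and $\Lambda_{jk}\chi_{jk}=\Lambda_{jk}$.

Let $\phi_1,\phi_2,\dots$ be bumps at $(j,k)$. A *plain term* at $(j,k)$ is $\lambda\langle\phi_1\rangle\cdots\langle\phi_a\rangle$, where $1\le a\le T$, $|\lambda|\lesssim1$, and
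$$|\lambda|2^{aj\beta}\lesssim M^\gamma2^{-(J-j)\beta/5}.\tag{10}$$
For odd $T$, an *anchored term* at $(j,k)$ is $\langle\Theta\rangle\langle\phi_1\rangle\cdots\langle\phi_{T-1}\rangle$, with *anchor* $\Theta=\Theta_{j^-,\lfloor2^{j^--j}k\rfloor}$.

**Lemma 8.** *Let $w$ be supported in $[-1,1]^D$, bounded by $1$, and $1$-Lipschitz. There is a sum $\mathcal C$ of plain and anchored terms at sites $(j,k)$ with $j_*\le j\le J$ and $|k|\lesssim2^j$, with boundedly many terms per site, such that*

*(i) $\mathcal C=\sum_iw(x_i)$ on regular configurations;*

*(ii) $|\mathcal C|\lesssim l^{T+2}$ on all configurations.*

*The constants do not depend on $J$ or $w$.*

*Proof.* The polynomial $1-\prod_{a=1}^T(1-z/a)$ has no constant term and equals $1$ at $z=1,\dots,T$. So it suffices to represent $\sum_iw(x_i)z_i^a$ for $1\le a\le T$. Put
$$S_{j,a}=\sum_k\langle w\Lambda_{jk}\rangle\langle\chi_{jk}\rangle^{a-1}.$$
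Under (R1), $S_{J,a}=\sum_iw(x_i)z_i^a$. Its terms are plain when $a\le T_0$. This leaves only $a=T$ with $T\ge3$ odd. In Steps 1–3 the configuration is regular.

*Step 1: passing to a coarser level.* The terms of $S_{j_*,T}$ are plain, because $3T/5\le T-1-1/5$ implies
$$2^{Tj_*\beta}\lesssim M^\gamma2^{-J\beta/5}.\tag{11}$$
Write $\alpha_k=w\Lambda_{j_*k}$ and $\tau_k=\chi_{j_*k}$. By (R2), the support of $\tau_k$ contains at most two points. Therefore
$$\sum_iw(x_i)z_i^T=S_{j_*,T}-\frac12\sum_{i\ne i'}X(x_i,x_{i'};z_i,z_{i'}),\tag{12}$$
where
$$X(x,y;u,v)=\sum_k\big(\alpha_k(x)u+\alpha_k(y)v\big)\big(\tau_k(x)u+\tau_k(y)v\big)^{T-1}-w(x)u^T-w(y)v^T.$$
This polynomial in $(u,v)$ is homogeneous of degree $T$ and divisible by $uv$. It vanishes unless $|x-y|\le4\cdot2^{-j_*}$ and one of $x,y$ lies in the support of $w$. Dividing $X/(uv)$ by $u+v$ gives
$$X=uv(u+v)X_0(x,y;u,v)+uv^{T-1}X_1(x,y),\tag{13}$$
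where, since $T$ is odd,
$$X_1=X(x,y;1,-1)=\sum_k\big(\alpha_k(x)-\alpha_k(y)\big)\big(\tau_k(x)-\tau_k(y)\big)^{T-1}-\big(w(x)-w(y)\big).\tag{14}$$
The polynomial $X_0$ is homogeneous of degree $T-3$. For $x,y$ in a cube of side $O(2^{-j_*})$, each of its coefficients is a sum of boundedly many products $\phi(x)\tilde\phi(y)$ of bounded functions with Lipschitz constant $O(2^{j_*})$.

*Step 2: sorting pairs by distance.* Let
$$U_j(x,y)=\sum_{|k-k'|\le6}\Lambda_{jk}(x)\Lambda_{jk'}(y).$$
Then $U_j=1$ for $|x-y|\le4\cdot2^{-j}$, and $U_j=0$ for $|x-y|\ge8\cdot2^{-j}$. By (R1), we may multiply each summand $X$ in (12) by
$$U_{j_*}-U_J=\sum_{j_*<j\le J}(U_{j-1}-U_j).$$
The function $U_{j-1}-U_j$ is a multilinear spline on the grid of level $j$. Hence it equals $\sum_{k,k'}c_{jkk'}\Lambda_{jk}(x)\Lambda_{jk'}(y)$, where the $c_{jkk'}$ are its nodal values. These are bounded by $1$ and vanish unless $4<|k-k'|<16$.

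Fix such $j,k,k'$. The supports of $\chi_{jk}$ and $\chi_{jk'}$ are disjoint, and the anchor $\Theta$ of $(j,k)$ equals $1$ on both. If they contain points $x_i$ and $x_{i'}$, respectively, then (R2) shows that the support of $\Theta$ contains no other point. In that case
$$z_i+z_{i'}=\langle\Theta\rangle.\tag{15}$$
For $a,a'\ge1$ and any functions $\phi,\tilde\phi$, it also follows that
$$\sum_{i\ne i'}(\phi\Lambda_{jk})(x_i)\,(\tilde\phi\Lambda_{jk'})(x_{i'})\,z_i^az_{i'}^{a'}=\langle\phi\Lambda_{jk}\rangle\langle\chi_{jk}\rangle^{a-1}\langle\tilde\phi\Lambda_{jk'}\rangle\langle\chi_{jk'}\rangle^{a'-1}.\tag{16}$$
If either support contains no point, both sides of (16) are zero.

*Step 3: the two parts of (13).* By (15) and (16), the first part yields boundedly many anchored terms at $(j,k)$.

For the second part, write each difference in (14) as
$$\phi(x)-\phi(y)=[\phi(x)-\phi(2^{-j}k)]-[\phi(y)-\phi(2^{-j}k)].$$
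On the supports in question, each bracket is a small factor times a bounded function with Lipschitz constant $O(2^j)$. The factor is $2^{j_*-j}$ for the functions $\alpha$ and $\tau$, and $2^{-j}$ for $w$. Expanding and using (16), we obtain products of $T$ factors $\langle\text{bump}\rangle$ with coefficient $O(2^{-T(j-j_*)})$ or $O(2^{-j})$. Since $\beta\le1$,
$$2^{-T(j-j_*)}2^{Tj\beta}\le2^{Tj_*\beta},\qquad 2^{-j}2^{Tj\beta}\le M^\gamma2^{-(T-1)(J-j)\beta}.$$
By (11), these terms satisfy (10) and are plain. Taking $\mathcal C$ to be the sum of all the terms constructed proves (i).

*Step 4: arbitrary configurations.* Every term is $O(l^T)$. Each $S_{j,a}$ has $O(l)$ nonzero terms. A term arising from (16) is nonzero only if two points near $2^{-j}k$ are at distance $\sim2^{-j}$. Each pair of points thus activates boundedly many terms, which proves (ii). □

The next lemma realizes $\mathcal C$ as a difference of cumulant generating functions.

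**Lemma 9.** *Let $M\le n$, $0<c_1\le1$, and $\kappa=c_1n^{-\beta/D}$. There is $c_2>0$, depending on $c_1$, with the following property. For $0<\Delta\le c_2\Delta_M$ and $w$ as in Lemma 8, there are random functions $W^0,W^1$ supported in a fixed cube $\Gamma\supset[-1,1]^D$. Their sup norms and $\beta$-Hölder seminorms are always at most $C\kappa$, and every configuration satisfies*
$$\Big|e^{\Delta\sum_iw(x_i)}Ee^{\langle W^1\rangle}-Ee^{\langle W^0\rangle}\Big|\le C^l\big(\Delta\,I\{\text{irregular}\}+n^{-3}\big).\tag{17}$$
*The constant $C$ does not depend on $c_1$.*

*Proof.* Use Lemma 7 with $m_0>3D/\beta$, and put $\kappa_j=\kappa2^{-(J-j)\beta/(5T)}$. For $\omega\in\{0,1\}$, let $W^\omega$ be the sum of the following independent contributions.

(a) A plain term of level $j$ contributes $\kappa_j2^{-j\beta}\sum_{e\le a}\zeta_e\phi_e$, where $\zeta$ has law $\nu^a_{\omega\theta}$ and
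$$\theta=-\Delta\lambda2^{aj\beta}\kappa_j^{-a}.$$
By (10), $|\theta|\lesssim\Delta M^\gamma\kappa^{-T}\le c_2c_1^{-T}$, so $|\theta|\le\theta_0$ for small $c_2$. By (8), switching $\omega$ from $0$ to $1$ changes $\ln Ee^{\langle W^\omega\rangle}$ by $-\Delta$ times this term, up to the remainder.

(b) Group the anchored terms by level $j$ and anchor $\Theta$. For each group, draw $(\xi,\eta)$ from $\nu^2_{\omega\theta}$, where
$$\theta=-\Delta\,2^{(j^-+(T-1)j)\beta}\kappa_j^{-T}/\theta_0.$$
This is again admissible for small $c_2$, because $2^{(j^-+(T-1)j)\beta}\le M^\gamma2^{-(J-j)\beta/2}$. Given $(\xi,\eta)$, draw an independent vector $\zeta$ from $\nu^{T-1}_{\theta_0\eta}$ for each term of the group. The group contributes
$$\kappa_j2^{-j^-\beta}\xi\Theta+\kappa_j2^{-j\beta}\sum_{\text{terms}}\ \sum_{e<T}\zeta_e\phi_e.$$
Put $y^*=\kappa_j2^{-j^-\beta}\langle\Theta\rangle$, $y_e=\kappa_j2^{-j\beta}\langle\phi_e\rangle$, and $S=\theta_0\sum_{\text{terms}}y_1\cdots y_{T-1}$. Apply (8) first conditionally on $(\xi,\eta)$, and then to $Ee^{\xi y^*+\eta S}$. Up to the remainders, the group adds
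$$\sum_{\text{terms}}\Psi_{T-1}(y)+\Psi_2(y^*,S)+\omega\theta y^*S$$
to $\ln Ee^{\langle W^\omega\rangle}$. Here $\theta y^*S$ equals $-\Delta$ times the sum of the group's terms.

For fixed $j$, the bumps have bounded overlap, and so do the anchors. Their contributions therefore have sup norm and Hölder seminorm $O(\kappa_j)$. Since $\sum_j\kappa_j\lesssim\kappa$, the norm bounds follow.

Suppose that $l\le\ln^2n$. Only $O(l(J+1))$ of the arguments inserted in (8) are nonzero, and each is at most $n^{-\beta/D}$ times a fixed power of $\ln n$. Hence
$$\ln Ee^{\langle W^1\rangle}-\ln Ee^{\langle W^0\rangle}=-\Delta\,\mathcal C+O(n^{-3}).$$
Both quantities compared in (17) are at most $C^l$, so Lemma 8 gives (17). For $l>\ln^2n$, (17) holds after enlarging $C$, since $e^ln^{-3}\ge1$. □

**Lemma 10.** *In the setting of Lemma 9, let $Q^\omega$ be the law of the mixed Poisson process on $\Gamma\times\{1,\dots,T\}$ with random intensity*
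$$\lambda^\omega(x,z)=f_*(x)\,e^{\omega\Delta w(x)}\,\pi_z\big(g_*(x)e^{W^\omega(x)}\big).$$
*Suppose that $f_*,g_*$ are deterministic and bounded by $C$, and that $C^{-1}\le\lambda^\omega\le C$. Then*
$$\chi^2(Q^1,Q^0)\lesssim\delta^2,\qquad \delta=\Delta M^{-1/2}+n^{-3}.$$

*Proof.* Let $\varrho_l^\omega=E\prod_{i\le l}\lambda^\omega(x_i,z_i)$. Each $\pi_z(u)$ is a linear combination of $u,\dots,u^T$. Expanding the product and applying (17) and (9), we get $\|\varrho^1_l-\varrho_l^0\|_2\le C^l\delta$.

The density of an outcome with exactly $l$ points, relative to product measure divided by $l!$, is
$$p_l^\omega=E\Big[e^{-\int\lambda^\omega}\prod_{i\le l}\lambda^\omega(x_i,z_i)\Big]=\sum_{k\ge0}\frac{(-1)^k}{k!}\int\varrho^\omega_{l+k}.$$
The last integral is over the $k$ additional marked points. The Cauchy–Schwarz inequality gives $\|p_l^1-p_l^0\|_2\le C^{l+1}\delta$. Also $p_l^0\ge C^{-l-1}$. Therefore
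$$\chi^2(Q^1,Q^0)=\sum_{l\ge0}\frac1{l!}\int\frac{(p_l^1-p_l^0)^2}{p_l^0}\lesssim\delta^2.\qquad\square$$

**Theorem 11.** *For every estimator $\hat f^{(d)}$ in model (2),*
$$\sup_{\mathcal F\times\mathcal G}E\|\hat f^{(d)}-f^{(d)}\|_p\gtrsim\rho_n.$$

*Proof.* Consider a Poisson process with intensity $Cnf(y)\pi_z(g(y))$, where $C\mu\ge2$ throughout the class. With probability tending to one uniformly, it has at least $n$ points, and $n$ randomly chosen points form a sample from (2). It therefore suffices to bound testing errors from below in this Poisson model.

*(i) Hypotheses.* Let $(h,\ell)$ be $(h_0,1)$ or $(h_1,\ln n)$, and let $\epsilon=\epsilon(h,\ell)$. Then $nh^D\ge\epsilon^{-2}\to\infty$. Choose $K\sim h^{-D}$ cubes $y_i+[0,h]^D$ inside $[1/4,3/4]^D$, at mutual distance at least $h$. Fix a nonzero $\phi\in C_c^\infty((0,1)^D)$ with integral zero. For $\omega\in\{0,1\}^K$, put $|\omega|=\sum\omega_i$ and
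$$f_\omega(y)=1+c_3\epsilon\sum_i\omega_i\phi\big((y-y_i)/h\big).$$
Interpolation between $L^r$ and the Sobolev space $W^t_r$ gives
$$\|f_\omega-1\|_{B^{s+d}_{r,q}}\lesssim c_3\epsilon\,h^{-s-d+D/r}|\omega|^{1/r}.\tag{18}$$
We shall attach to each $f_\omega$ a prior on $\mathcal G$ such that the resulting mixtures $P_\omega$ satisfy, for small $c_3$,
$$\mathrm{KL}(P_\omega,P_0)\lesssim c_3^2|\omega|\ell.\tag{19}$$

Let $g_0=(g_1+g_2)/2$. If $\epsilon_1\ge\epsilon_2$, take $g\equiv g_0$. The divergence is then $O(n\|f_\omega-1\|_2^2)$, which gives (19).

*(ii) Priors when $\epsilon_2>\epsilon_1$.* Take $M=M(h,\ell)\le n$. Let $u=\ln f_{(1,\dots,1)}$, and decompose it as $u=\sum_ku_k$, where
$$u_k(y)=u(y)\Lambda_{0k}(n^{1/D}y)=\Delta\,w_k(n^{1/D}y-k),\qquad \Delta=Cc_3\epsilon.$$
For a suitable $C$, each $w_k$ satisfies the assumptions of Lemma 8. Each nonzero $u_k$ is supported in just one of the $K$ cubes. Hence $\ln f_\omega=\sum_{k\in\mathcal K_\omega}u_k$ for a set $\mathcal K_\omega$ of cardinality $O(|\omega|nh^D)$.

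By (5), Lemma 9 applies to every $w_k$ once $c_3$ is small in terms of $c_1$. Take the resulting fields independently for different $k$, and put
$$g(y)=g_0\exp\sum_kW_k^{I\{k\in\mathcal K_\omega\}}(n^{1/D}y-k).$$
The supports have bounded overlap. The exponent thus has sup norm $O(n^{-\beta/D})$ and Hölder seminorm $O(c_1)$. For small $c_1$, every realization of $g$ belongs to $\mathcal G$ and stays away from $0$ and $1$.

*(iii) The divergence.* Color $\mathbb Z^D$ with boundedly many colors so that cubes $\Gamma+k$ of the same color are disjoint. Pass from $P_0$ to $P_\omega$ one color at a time. At each step, for all $k\in\mathcal K_\omega$ of that color, multiply $f$ by $e^{u_k}$ and replace $W_k^0$ by $W_k^1$. The intermediate functions $f$ need not be densities, since they only define Poisson intensities.

At a given step, condition on all fields that are not being replaced. The laws $P'$ and $P''$ before and after the step are then products over the affected cubes and their complement, and they agree on the complement. Lemma 10 applies on each cube. By tensorization and the joint convexity of $\chi^2$, the unconditional laws satisfy
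$$\ln\big(1+\chi^2(P'',P')\big)\lesssim|\omega|nh^D\big(\Delta^2/M+n^{-6}\big)\lesssim c_3^2|\omega|\ell,$$
where we used (5). The entropy inequality $E_PV\le\mathrm{KL}(P,P'')+\ln E_{P''}e^V$, with $V=\ln(dP''/dP')$, gives
$$\mathrm{KL}(P_\omega,P')\le2\,\mathrm{KL}(P_\omega,P'')+\ln\big(1+\chi^2(P'',P')\big).$$
Iterating over the boundedly many colors proves (19).

*(iv) Conclusion.* For $(h,\ell)=(h_0,1)$, use the vectors of Lemma 6(i). For $(h,\ell)=(h_1,\ln n)$, use the zero vector and the $K$ unit vectors, noting that $\ln K\sim\ln n$. In both cases, (6) and (18) show that $f_\omega\in\mathcal F$ for small $c_3$, and (19) allows us to apply Lemma 6(ii).

The derivatives $f_\omega^{(d)}$ are separated in $L^p$ by a constant times $\epsilon h^{-d}=h_0^s$ in the first case, and $\epsilon h^{-d+D/p}=h_1^{s'}$ in the second. Applying Lemma 6(ii) to the minimum distance test proves the theorem. □

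Theorems 5 and 11 give the following conclusion. Its condition is the inequality $\epsilon_2\le\epsilon_1$ at $h=n^{-1/(2(s+d)+D)}$ and $\ell=1$.

**Corollary 12.** *Let $r\ge p$. The minimax risk over $\mathcal F\times\mathcal G$ is of order $n^{-s/(2(s+d)+D)}$ if and only if*
$$\frac{T\beta}{D}\ge\frac{s+d}{2(s+d)+D}.$$
*Otherwise it is of order $n^{-\vartheta_T}$, where*
$$\vartheta_T=\frac{s}{s+d}\Big(1+\frac{D}{2T\beta}+\frac{D}{2(s+d)}\Big)^{-1}\quad(T\text{ even}),\qquad \vartheta_T=\frac{2T-1}{2T-2}\,\vartheta_{T-1}\quad(T\text{ odd}).$$

*Remark 13.* Below the threshold, the exponent for odd $T$ is strictly smaller than the value obtained by inserting $T$ in the even formula. For example, take Lipschitz $g$ and $D=12$. As $s\to\infty$, the minimax exponents for $T=2,3,4,5,6$ tend to $1/4$, $5/16$, $2/5$, $9/20$, and $1/2$.

## 5. Nonlinear Estimator

Let $r<p$. We choose the scale locally, following the idea of Lepski, Mammen, and Spokoiny [16]. Take $j_1$ with $2^{-j_1}\sim h_1$. Since $r<\infty$, (6) gives $j_1-j_0\sim\ln n$. For $j_0\le j\le j_1$, put
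$$\ell_j=j-j_0+1,\qquad \lambda_j=2^{jd}\epsilon(2^{-j},\ell_j).$$
Then
$$\lambda_j\le\lambda_{j+1}\le2^{d+D}\lambda_j,\qquad \lambda_{j_0}\sim h_0^s,\qquad \lambda_{j_1}\sim h_1^{s-D/r}.\tag{20}$$

Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Put $\hat F_j(x)=\hat P^{(d)}_{Q_j(x)}(x)$, computed with $\ell=\ell_j$. Starting from $\hat S_{j_0-1}=0$, let $\hat S_j(x)$ be the point of
$$\big[\hat F_j(x)-C_2\lambda_j,\ \hat F_j(x)+C_2\lambda_j\big]\tag{21}$$
nearest to $\hat S_{j-1}(x)$, where $C_2$ is a large constant. In other words, each correction $\hat F_j-\hat S_{j-1}$ is soft thresholded. Define $\hat f^{(d)}_{\rm non}=\hat S_{j_1}/\hat I$.

Call $r$ *critical* if
$$r=\frac{p(d+b'D)}{s+d+b'D}\qquad\text{for }b'=1/2\text{ or }b'=b.$$

**Theorem 14.** *If $r<p$, then*
$$\sup_{\mathcal F\times\mathcal G}E\|\hat f^{(d)}_{\rm non}-f^{(d)}\|_p\lesssim\begin{cases}\rho_n,&r\text{ not critical},\\ (\ln n)^{1/p}\rho_n,&r\text{ critical}.\end{cases}$$

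*Proof.* Since $\epsilon(2^{-j},\ell_j)\lesssim h_1^{s+d-D/r}$, Lemma 4 applies at every level. Use it with $A_0=d+D$.

Let $j(x)$ be the first $j$ with $E_{Q_j(x)}\le\lambda_j$, or $j_1$ if there is none. Then $E_{Q_j(x)}\lesssim\lambda_j$ for all $j\ge j(x)$. This follows from monotonicity and, at level $j_1$, from Lemma 1 and (20). For large $C_2$ and $j\ge j(x)$, the interval (21) is thus within $\zeta_{Q_j(x)}$ of $F^{(d)}(x)$.

The error after step $j(x)$ is at most $2C_2\lambda_{j(x)}+\zeta_{Q_{j(x)}(x)}$. Each later projection increases it by at most $\zeta_{Q_j(x)}$. Hence
$$|\hat S_{j_1}(x)-F^{(d)}(x)|\le2C_2\lambda_{j(x)}+\sum_j\zeta_{Q_j(x)}.$$
By Lemma 4 and (20), the last sum has expected $L^p$ norm at most $C\sum_j\lambda_je^{-A_0\ell_j}\lesssim h_0^s$.

By Lemma 1, the set $\{x:E_{Q_j(x)}>\lambda_j\}$ has measure $O(2^{-jsr}\lambda_j^{-r})$. Therefore
$$\int_\Omega\lambda_{j(x)}^p\,dx\lesssim h_0^{sp}+\sum_{j=j_0}^{j_1}\lambda_j^{p-r}2^{-jsr}.$$
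By (20), the first and last summands are of order $h_0^{sp}$ and $h_1^{s'p}$. Treat the two expressions in $\epsilon=\max\{\epsilon_1,\epsilon_2\}$ separately. Each gives a sum whose terms are a positive power of $\ell_j$ times a geometric sequence with ratio
$$2^{(d+b'D)(p-r)-sr},\qquad b'\in\{1/2,b\}.$$
If the ratio differs from $1$, the sum is at most a constant times its first or last term. If it equals $1$, then $r$ is critical, and the sum is at most $C\ln n$ times its last term. Finally, (7) accounts for the division by $\hat I$. □

**Corollary 15.** *Under the assumptions of Section 2, the minimax $L^p$ risk in model (2) is of order $\rho_n$ for every noncritical $r$. For critical $r$, it lies between constant multiples of $\rho_n$ and $(\ln n)^{1/p}\rho_n$.*

*Remark 16.* If $T\beta\ge D/2$, then $\epsilon_2\le\epsilon_1$ at all scales, and $\rho_n=\psi(n,1/2)$. In dimension one, a single retest and $\beta\ge1/4$ therefore give the rate of [3] for all admissible $s,d,r,p$, up to the critical logarithm. By Corollary 12, the value $1/4$ cannot be lowered.

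*Remark 17.* The results remain true for $T$ lists with different unknown bias functions in $\mathcal G$, when detections are independent given the size and the capture pattern is recorded. The lower bound follows from the submodel with equal functions, in which the number of captures is sufficient. For the upper bound, the probabilities of nonempty patterns span the multiaffine polynomials in $u\in\mathbb R^T$ without constant term. Section 3 then applies with
$$\Phi=w_1\prod_{e\le T}(u_e-v_e)\quad(T\text{ even}),\qquad \Phi=w_1(w_T-u_T)\prod_{e<T}(u_e-v_e)\quad(T\text{ odd}).$$

*Remark 18.* Unlike [3], we assume that $f$ is bounded below on its support. Our estimators also use the parameters of the classes. We do not treat adaptation, or the gain from $\beta>1$ when $D>2T$.
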